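# Prescribed Relaxation Curves and an Uncomputable Optimal Parameter for the Relaxed Greedy Block Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed greedy block Kaczmarz method (RGBK) has a relaxation parameter $\lambda\in(0,2)$ whose best value is sought by trial. We show that no general method can determine it, because the dependence of the convergence factor on $\lambda$ can be prescribed. For every rational greedy threshold $\eta\in(0,1)$ and every small rational $\varepsilon>0$, we construct one rational matrix with the following property. Let $f$ be any limit-computable function on $[2\varepsilon,2-2\varepsilon]$ with $|1-\lambda|+\varepsilon\le f(\lambda)\le1-\varepsilon$. Then, for an open set of solution vectors, the asymptotic convergence factor of RGBK in exact arithmetic equals $f(\lambda)$ for all $\lambda$ in this interval with $|\lambda-1|\ge\varepsilon$. Apart from the margin $\varepsilon$, both bounds on $f$ are necessary. Consequently, the unique optimal parameter of a rational system can be an uncomputable number, and it is undecidable whether over-relaxation or under-relaxation is asymptotically better. At a fixed tolerance, comparing the iteration counts of two parameters is PSPACE-hard.

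**Keywords:** Consistent Linear Systems, Relaxed Greedy Block Kaczmarz, Optimal Relaxation Parameter, Prescribed Convergence, Undecidability

## 1. Introduction

Consider a consistent linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1}$$

with nonzero rows $A^{(i)}$ and minimum norm solution $x^*$. The Kaczmarz method [2] projects the iterate onto one equation at a time. Strohmer and Vershynin [3] chose the equation at random, and Bai and Wu [4] favoured large residuals. Niu and Zheng [5] project onto all equations in the set

$$\mathcal J_k=\left\{i:\ \frac{|b_i-A^{(i)}x_k|^2}{\|A^{(i)}\|^2}\ge\eta\max_j\frac{|b_j-A^{(j)}x_k|^2}{\|A^{(j)}\|^2}\right\}.\tag{2}$$

Liao, Yin and Huang [1] added a constant parameter $\lambda\in(0,2)$, which gives the RGBK update

$$x_{k+1}=x_k+\lambda A_{\mathcal J_k}^\dagger(b_{\mathcal J_k}-A_{\mathcal J_k}x_k).\tag{3}$$

Take $x_0=0$ and let $\rho(\lambda)=\limsup_k\|x_k-x^*\|^{1/k}$ be the convergence factor. Then

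$$|1-\lambda|\le\rho(\lambda)\le\left(1-\eta\lambda(2-\lambda)\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\right)^{1/2}.\tag{4}$$

The lower bound holds for any sequence of relaxed orthogonal projections, and the upper bound follows from Corollary 2 of [1]. The upper bound is smallest at $\lambda=1$, yet the experiments in [1] find optimal values ranging from $0.8$ to $1.4$. The advantage reported there depends on knowing the optimal value. This raises two questions: what can the curve $\lambda\mapsto\rho(\lambda)$ look like, and how can its minimizer be determined?

For several linear iterations such questions have explicit answers. Examples are Young's formula for SOR [6], the optimal parameter for the expected iterates of sketch-and-project methods [7], and recent results on splitting methods for subspaces [8]. For greedy methods, parameters are tuned experimentally. Wu, Cui and Zuo [9] raise the corresponding problem for the parameter in their selection rule.

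In this paper we answer both questions for RGBK with rational $\eta\in(0,1)$, in exact arithmetic. Outside arbitrarily small neighbourhoods of $0$, $1$ and $2$, every limit-computable curve that stays a fixed distance above $|1-\lambda|$ and below $1$ occurs exactly. Once the margins are fixed, one matrix produces all these curves as the right-hand side varies. It follows that no algorithm finds an optimal, or even a moderately good, parameter for all systems.

The closest result in spirit is the theorem of Greenbaum, Pták and Strakoš [10] that GMRES can have any nonincreasing residual history. Here the prescribed object is a function of the parameter, so one finite system must control a continuum of infinite runs. The idea of making an iteration compute is not ours. It was used for piecewise affine maps in [11] [12], including the storage of counters as powers of a number, and for hardness results on the simplex method [13] and online gradient descent [14]. We have to carry it out with relaxed orthogonal projections chosen by (2), for a value of $\lambda$ that is unknown when the matrix is built. The iteration we construct measures its own relaxation parameter and then regulates its own speed.

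Section 2 contains the results and their proofs. Section 3 gives examples, and Section 4 concludes.

We use the following notation. The norm is Euclidean, $\sigma_{\min}$ is the least positive singular value, and $z[j]$ is a coordinate of $z$. Linear forms are identified with their coefficient vectors, and $P_W$ is the orthogonal projector onto $W$. Throughout, $\eta\in(0,1)$ and $\varepsilon\in(0,1/4]$ are rational, and

$$u=1-\lambda,\qquad\theta=\sqrt\eta,\qquad e_k=x^*-x_k,\qquad \Lambda=[2\varepsilon,2-2\varepsilon].$$

## 2. The Convergence Factor of the Relaxed Greedy Block Kaczmarz Algorithm

**Algorithm 1** restates (2) and (3) in terms of the error.

> **Algorithm 1.** RGBK [1] in error form.
>
> Set $e_0=x^*$. For $k=0,1,\dots$:
> 1. Select the rows whose normalized residual $|A^{(i)}e_k|/\|A^{(i)}\|$ is at least $\theta$ times the largest one.
> 2. With $V_k$ the span of these rows, set $e_{k+1}=(I-\lambda P_{V_k})e_k$.

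A function $f$ on $\Lambda$ is *limit-computable* if some program lists polynomials $f_1,f_2,\dots$ with rational coefficients that converge pointwise to $f$. By the effective Weierstrass theorem [16], rational piecewise linear functions may be used instead. The class contains all computable functions and all step functions with rational data.

**Theorem 1.** *There is a rational matrix $A$ of full column rank, depending only on $\eta$ and $\varepsilon$, with the following property. Let $f$ be limit-computable and satisfy*

$$|1-\lambda|+\varepsilon\le f(\lambda)\le1-\varepsilon\qquad(\lambda\in\Lambda).\tag{5}$$

*Then there is a nonempty open set of vectors $x^*$ for which **Algorithm 1** satisfies*

$$\lim_{k\to\infty}\|e_k\|^{1/k}=f(\lambda)\qquad\text{for all }\lambda\in\Lambda\text{ with }|\lambda-1|\ge\varepsilon,$$

*and $\rho(\lambda)\ge f(\lambda)$ for all other $\lambda\in\Lambda$. A rational point of this set can be computed from a program for $f$.*

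The construction rests on one observation. If rows $r$ and $r+\mu g$ are both selected, then $g\in V_k$, although for small $\mu$ the form $g$ hardly affects the selection. We can therefore control separately which rows are selected and what their projection does. We first make this precise.

A *flow chart* is a finite directed graph with a start node. It acts on a scale $Y\in\mathbb R$ and a data vector $z$. Each node $v$ has a space $W_v$ of linear forms in $z$, given by a rational basis, and a *load* $a_v=\sigma_v^2/(1+\sigma_v^2)$ with rational $\sigma_v\ge0$. A *plain* node has one successor. A *test* has two successors $v^-,v^+$ and a test value

$$\tau_v=\alpha_v\lambda+\beta_v+c_v(z)/Y,$$

where $\alpha_v$, $\beta_v$ and $c_v\in W_v$ are rational. We require that:

- the start node is plain, and the $W_v$ together span all forms in $z$;
- tests and their successors have load $0$;
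- the successors of a test have no other predecessor.

A *$\delta$-run* is a sequence of states $(v_k,Y_k,z_k)$ along a path from the start node such that

$$z_{k+1}=(I-\lambda P_{W_{v_k}})z_k,\qquad |Y_{k+1}-(1-\lambda a_{v_{k+1}})Y_k|\le\delta Y_k.\tag{6}$$

At a test the path must go to $v^+$ if $\tau_v>\delta$ and to $v^-$ if $\tau_v<-\delta$. Otherwise either successor is allowed. We say that $v$ *damps* the forms in $W_v$, since their values are multiplied by $u$. For a given $B$, a state is *safe* if

$$Y>0,\qquad\|z\|\le BY,\qquad1-\lambda a_v\ge|u|+\varepsilon/4.$$

**Lemma 1.** *Let a flow chart and rational numbers $B\ge1$, $\delta>0$ be given. There are a rational matrix $A$ of full column rank acting on vectors $(Y,z,t)$, a rational vector $t^\circ$ with $\|t^\circ\|\le1$, a neighbourhood $\Omega$ of $(1,t^\circ)$, and a constant $C$ with the following property.*

*Let $\lambda\in\Lambda$, write $e_k=(Y_k,z_k,t_k)$, and suppose $(Y_0,t_0)\in\Omega$. Then there are nodes $v_k$ such that $(v_k,Y_k,z_k)$ is a $\delta$-run up to and including its first unsafe state, if there is one. Before that state, $Y_k\le\|e_k\|\le CY_k$.*

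*For fixed $\eta$ and $\varepsilon$, one can compute $A$ and $t^\circ$ in polynomial time, and $\log C$ is polynomially bounded in the input length.*

**Proof.** *Construction.* Put $\chi=1+\varepsilon/16$ and $q=\chi^{-1/2}$, so that $\chi^3\le1+\varepsilon/4$. Fix a rational $\kappa$ with $\theta<\kappa<\min\{1,\theta/q\}$. Let $\mu>0$ be a small rational. Constants in $O(\cdot)$ depend only on $\eta$, $\varepsilon$, $B$ and the coefficients of the chart, and never on $\mu$, $k$ or $\lambda$.

Choose $G\ge2$ with $q^G\le\mu$. Replace the chart by $G$ copies, called layers and numbered modulo $G$, with every edge leading to the next layer. Start in layer $0$. This does not change the runs. In the formulas below, replace each $\sigma_v=0$ by $\mu$, keeping the notation $a_v=0$. Put $\chi_v=\chi$ if $v$ is the $+$ successor of a test, and $\chi_v=1$ otherwise.

The vector $t$ has one coordinate $t[v]$ for each node and one further coordinate $\zeta$. Define the forms

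$$s_v=\chi_v\frac{1+\sigma_v^2}{\sigma_v}\,t[v],\qquad g_v=\frac{t[v]}{\sigma_v}-Y.$$

Each of $|t[v]|$, $|\sigma_vt[v]|$ and $|t[v]/\sigma_v|$ is at most $|s_v|$. The current node will be the one with the largest $|s_v|$.

Let $v'$ denote the successor of a plain node $v$, or $v^-$ if $v$ is a test. Choose a rational $\tilde\theta$ with $|\tilde\theta-\theta|\le\mu^2$. Attach to $v$ the following forms:

- **(F1)** $s_v$.
- **(F2)** $\kappa s_v+\mu g$, where $g$ runs through $g_{v'}$, the basis of $W_v$, and all $s_w$ with $w$ not a successor of $v$.
- **(F3)** If $v$ is a test, $\tilde\theta s_v+\mu\big(\alpha_vs_v/\chi_v-\beta_vg_{v^-}+c_v+\mu g_{v^+}\big)$.

Choose a rational $\omega>0$ with $\omega\|r\|\le\mu$ for all these forms $r$. The rows of $A$ are the forms $\omega r+\zeta$ and $\omega r-\zeta$. They have norm $1+O(\mu^2)$. Their span contains $\zeta$, every $t[v]$, $Y$ and every $W_v$, so $A$ has full column rank.

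*Invariant.* Let $S_k=s_{v_k}(e_k)$, where $v_k$ lies in layer $k$. We prove by induction that the following hold while the states are safe:

1. $\varepsilon Y_k/2\le S_k\le10Y_k/\varepsilon$ and $|u|S_k\le q^3\lambda Y_k$.
2. $|s_w(e_k)|\le q^{j+1}S_k$ for every $w\ne v_k$ in layer $k-j$, where $0\le j<G$.
3. $|\zeta(e_k)|\le\omega\mu^2S_k$.
4. If $v_k$ is a test, then $S_k=(1+O(\mu))\lambda\chi_{v_k}Y_k$.

Define $t^\circ$ by $s_{v_0}=\varepsilon$, with all other coordinates zero. At $(1,t^\circ)$ the inequalities 1–3 are strict, uniformly in $\lambda\in\Lambda$. They therefore hold on a neighbourhood $\Omega$. Property 4 is vacuous at the start.

*Selected rows.* Consider a safe state satisfying 1–4, and write $v,S,Y$ for $v_k,S_k,Y_k$. Every expression multiplied by $\mu$ in (F2) and (F3), for any node, has value $O(S)$. The two rows belonging to a form $r$ have normalized residual

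$$\omega\big(|r(e_k)|+O(\mu^2)S\big).$$

For small $\mu$, the largest normalized residual comes from (F1) at $v$. The selection threshold is thus $\omega(\theta+O(\mu^2))S$. Consequently:

- All rows (F1) and (F2) of $v$ are selected, since $\kappa>\theta$.
- No row (F2) or (F3) of another node is selected, since $\theta q<\kappa q<\theta$.
- No row (F1) of a successor $w$ of $v$ is selected, since $|s_w|\le q^GS\le\mu S$.

If $v$ is a test, its form (F3) has the positive value $\theta S+\mu Y(\tau_v+O(\mu))$. For small $\mu$, both of its rows are selected if $\tau_v>\delta$, and neither is selected if $\tau_v<-\delta$.

If at least one of these two rows is selected, put $E=\{v^-,v^+\}$ and $v_{k+1}=v^+$. In all other cases put $E=\{v'\}$ and $v_{k+1}=v'$. Then $V_k$ is the orthogonal sum

$$V_k=\operatorname{span}\{\zeta\}\oplus W_v\oplus\operatorname{span}\{t[w]:w\text{ not a successor of }v\}\oplus\operatorname{span}\{g_w:w\in E\}.$$

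Indeed, (F3) is a nonzero multiple of $g_{v^+}$ modulo the span of (F1) and (F2) at $v$. Any further selected row is of type (F1) and already lies in this sum.

*The step.* The data vector changes exactly as in (6). The coordinate $\zeta$ and the coordinates of non-successors are multiplied by $u$. A successor outside $E$ keeps its coordinate.

In the coordinates $(Y,(t[w])_{w\in E})$, the orthogonal complement of the $g_w$ is the line through $(1,(\sigma_w)_{w\in E})$. Hence

$$Y_{k+1}=uY+\lambda\bar Y,\qquad t_{k+1}[w]=u\,t_k[w]+\lambda\sigma_w\bar Y,\qquad\bar Y=\frac{Y+\sum_{w\in E}\sigma_wt_k[w]}{1+\sum_{w\in E}\sigma_w^2}.$$

The numerator of $\bar Y$ is $(1+O(\mu))Y$. If $|E|=2$, both $\sigma_w$ equal $\mu$. In either case, for $w\in E$,

$$Y_{k+1}=(1-\lambda a_w+O(\mu))Y,\qquad s_w(e_{k+1})=(1+O(\mu))\lambda\chi_wY.\tag{7}$$

So the $\delta$-run continues for one more step.

*Preservation of the invariant.* Suppose the new state is safe, and put $w=v_{k+1}$. By (7),

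$$\frac{S_{k+1}}{Y_{k+1}}=(1+O(\mu))\frac{\lambda\chi_w}{1-\lambda a_w}.$$

This gives 4. It also gives 1, because $\varepsilon/4\le1-\lambda a_w\le1$ and

$$\frac{|u|\chi_w}{1-\lambda a_w}\le\frac{\chi}{1+\varepsilon/4}\le q^4.$$

Property 1 at time $k$ and (7) give $|u|S_k\le q^2S_{k+1}$. This proves 3, and it proves 2 for all non-successors of $v$, including $v$ itself. Two cases remain. If $v^+\notin E$, then $|s_{v^+}|\le\mu S_k\le qS_{k+1}$. If $v^+\in E$, then $s_{v^-}(e_{k+1})=(1+O(\mu))q^2S_{k+1}\le qS_{k+1}$. The induction is complete.

Properties 1–3 and safety give $Y_k\le\|e_k\|\le CY_k$. Finally, the implied constants are at most exponential in the input length. Thus $\log(1/\mu)$, $G$, $\log(1/\omega)$ and $\log C$ can all be kept polynomially bounded. □

We next describe the computation that the chart will perform. A *register machine* has a finite control and real registers $\xi_1,\dots,\xi_d$. In each round it reads one bit from every register. The bit is $1$ if $\xi_j\ge1-\varepsilon$, is $0$ if $\xi_j\le1-2\varepsilon$, and is arbitrary in between. Depending on these bits and its control state, the machine multiplies each register by $u^{-2}$, $1$ or $u^2$. It may then apply the *mixing step*

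$$(\xi_1,\xi_2)\leftarrow(\xi_1,\xi_2)-\tfrac\lambda2(\xi_1+\xi_2)(1,1).\tag{8}$$

Finally it emits a bit and changes its control state.

Number all programs by $N=1,2,\dots$, and fix an integer $Q\ge(8/\varepsilon^2)^4$. We say that the registers *encode* $N$ if

$$\tfrac12Q^{-N}<\xi_3<2Q^{-N},\qquad|\xi_j-1|<\varepsilon/2\quad(j\ne3).\tag{9}$$

**Lemma 2.** *There is an absolute constant $d$ with the following property. Let $U\subset\Lambda$ be a closed rational interval on which $|u|\ge\varepsilon/2$, and let $\Phi:U\times\mathbb R\to[0,1]$ be a computable continuous function. Then there is a machine with $d$ registers that behaves as follows. Whenever $\lambda\in U$ and the initial registers encode a program for a limit-computable $f$, all registers stay bounded by $8/\varepsilon^3$ in absolute value, and the proportion of ones among the emitted bits tends to $\Phi(\lambda,f(\lambda))$.*

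**Proof.** *Counters.* A register with index $j\ge4$ stores the integer $i\ge0$ as $u^{2i}$ times its initial value. Since $(1-2\varepsilon)^2(1+\varepsilon/2)\le1-2\varepsilon$, its bit is $1$ exactly when $i=0$. These registers are therefore exact counters, and a fixed number of them can simulate any Turing machine [15].

*Measuring $\lambda$.* Initially $|\xi_2|\le2\xi_1/\varepsilon$. For $i=1,2,\dots$, as far as needed, perform the following cycle.

1. Multiply $\xi_2$ by $u^2$ often enough to ensure $|\xi_2|\le\varepsilon2^{-i}\xi_1$. A sufficient number of repetitions is computable from $|u|\le1-2\varepsilon$.
2. Apply (8).
3. While the bit of $\xi_1$ is $0$, multiply $\xi_1$ and $\xi_2$ by $u^{-2}$.

Since $1-\lambda/2\ge\varepsilon$, step 2 multiplies $\xi_1$ by $(1-\lambda/2)(1+\epsilon_i)$ with $|\epsilon_i|\le2^{-i}$. This factor lies in $[\varepsilon/2,1]$, and the new $|\xi_2|$ is at most the old $\xi_1$. So $|\xi_2|\le2\xi_1/\varepsilon$ always holds. Moreover $\xi_1\le4/\varepsilon^2$ always holds, and step 3 ends with $\xi_1\ge1/2$.

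Let $m_i$ be the total number of multiplications in step 3 during the first $i$ cycles. The products of the factors $1+\epsilon_i$ are bounded above and away from zero. Hence $(1-\lambda/2)^iu^{-2m_i}$ lies between two explicit positive constants. Taking logarithms gives

$$\left|\frac{2m_i}{i}-\psi(\lambda)\right|\le\frac{C_\varepsilon}{i},\qquad\psi(\lambda)=\frac{-\log(1-\lambda/2)}{-\log|1-\lambda|},$$

with an explicit constant $C_\varepsilon$.

On $(1,2)$ the numerator of $\psi$ increases and the denominator decreases, both being positive. On $(0,1)$ both vanish at $0$, and the ratio $(1-\lambda)/(2-\lambda)$ of their derivatives strictly decreases. Thus $\psi$ is strictly monotone on $U$. Its inverse is computable, so the machine can compute $\lambda$ to any requested accuracy.

*Reading $N$.* Multiply $\xi_3$ by $u^{-2}$ until its bit is $1$, and let $m'$ be the number of multiplications. The final value lies in $[1/2,4/\varepsilon^2]$. By (9), $2m'\log(1/|u|)/\log Q$ is within $1/4$ of $N$. The machine can therefore recover $N$.

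*Output.* The machine now computes rationals $p_i\in[0,1]$ within $1/i$ of $\Phi(\lambda,f_i(\lambda))$. They converge to $\Phi(\lambda,f(\lambda))$.

In parallel, on separate counters, it emits one bit per round. If $p_i=n_1/(n_1+n_0)$, it repeats a word consisting of $n_1$ ones followed by $n_0$ zeros. Each of these two lengths is counted by moving the contents of one counter into another, one unit per round, reversing direction the next time.

Two sets of four such counters are used alternately. One drives the output while the other is cleared and loaded with the next fraction. The fraction $p_i$ is put into use at the end of a word, and only after a wait of at least $i(n_1+n_0)$ rounds. Zeros are emitted before $p_1$ is ready.

The proportions of ones in successive words tend to $\Phi(\lambda,f(\lambda))$. The length of a word divided by its starting time tends to zero. The claim follows. □

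**Proof of Theorem 1.** *Choice of constants.* Put $h=2d+4$. We need a load $a$, an integer $L$ and an even integer $H\in(0,L]$ such that, with $P=2d+7+L$,

$$1-\lambda a>|u|+\frac\varepsilon4,\qquad(1-\lambda a)^L<|u|^{h+H},\qquad|u|^{(h+H)/P}<|u|+\varepsilon,\qquad|u|^{h/P}>1-\varepsilon.\tag{10}$$

Fix $\lambda\in\Lambda$ with $|u|\ge\varepsilon/2$. Loads are dense in $(0,1)$, so we can arrange $|u|+\varepsilon/4<1-\lambda a<|u|+\varepsilon/2$. Define $\nu\in(0,1)$ by $|u|^\nu=|u|+3\varepsilon/4$, and put $H=2\lfloor\nu L/2\rfloor$. Then (10) holds for large $L$.

The inequalities are strict. By compactness, there is a rational $\ell\in(0,\varepsilon/2]$ such that every closed subinterval of $\{\lambda\in\Lambda:|u|\ge\varepsilon/2\}$ of length at most $\ell$ has a triple $(a,L,H)$ satisfying (10) throughout.

*The chart.* The data are $z[0],\dots,z[d]$, and the registers are $\xi_j=z[j]/z[0]$. The chart first compares $\lambda$ with the points of a rational grid of spacing at most $\ell/2$, damping nothing. For $\delta\le\ell/4$, this locates $\lambda$ in one of finitely many fixed closed rational intervals $U\subset\Lambda$ of length at most $\ell$.

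If $|u|<\varepsilon$ throughout $U$, the chart enters an idle loop that has load $0$ and damps all data. Otherwise $|u|\ge\varepsilon/2$ on $U$. Take its triple $(a,L,H)$, and let $\Phi(\lambda,y)$ be the point of $[0,1]$ nearest to

$$\frac1H\left(\frac{P\log\max\{y,\varepsilon\}}{\log|u|}-h\right).$$

By (5) and (10), no truncation occurs at $y=f(\lambda)$. Hence

$$|u|^{(h+H\Phi(\lambda,f(\lambda)))/P}=f(\lambda).\tag{11}$$

The chart then executes the machine of Lemma 2. Its nodes record the control state and the test outcomes of the current round. A round has exactly $P$ nodes:

1. There are $d+1$ tests, each followed by a plain node. All these nodes damp all data. The first test has value $z[0]/Y-1$. The others have values $\big(z[j]-(1-3\varepsilon/2)z[0]\big)/Y$ and supply the register bits.
2. Four nodes damp sets of coordinates, so that $z[0]$ is damped twice and $z[j]$ zero, two or four times. This multiplies $\xi_j$ by $u^{-2}$, $1$ or $u^2$.
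3. One node damps $z[1]+z[2]$ if (8) is requested, and damps nothing otherwise.
4. The last $L$ nodes have load $a$ if the first test had outcome $-$, and load $0$ otherwise. If the emitted bit is $1$, the first $H$ of them damp all data. There is no other damping in this part.

All other loads are zero. Damping all data leaves the registers unchanged. A round multiplies $z[0]$ by $|u|^h$ or $|u|^{h+H}$, according as it emits $0$ or $1$. At every test, $z[0]$ has been damped an even number of times and so has its initial sign.

*Choice of $B$ and $\delta$.* Let $M$ be the largest of the numbers $(4/\varepsilon)^P$ over the intervals $U$, and put $B=16(d+1)M^2/\varepsilon^3$. Choose a rational $\delta<\min\{\ell/4,\varepsilon/(4M^2)\}$ so small that $Y$ changes by a factor between $2/3$ and $3/2$ during the initial comparisons, and so that

$$(1-\lambda a+\delta)^L(1+\delta)^{P-L}\le|u|^{h+H},\qquad|u|^h\le(1-\delta)^P\tag{12}$$

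on every interval where a machine is executed. Let $A$ be the matrix of Lemma 1. It does not depend on $f$.

Take $x^*=(Y_0,z_0,t_0)$ with $(Y_0,t_0)$ in the interior of $\Omega$, with $Y_0$ and $z_0[0]$ in $(0.9,1.1)$, and with registers that encode a program $N$ for $f$. These conditions define an open set. It contains the rational point with $Y_0=1$, $t_0=t^\circ$, $z_0[3]=Q^{-N}$ and all other data equal to $1$.

*Every $\delta$-run from such a state is safe.* This is clear during the initial comparisons. In the idle loop, $\|z\|/Y$ does not increase.

For the machine we use induction on rounds. Let $D=z[0]/Y$ at the start of a round. Initially $D\in[1/2,2]$. Each step multiplies $Y$ by a factor in $[\varepsilon/2,2]$. Hence, within a round, both $Y$ and $|z[0]|/Y$ change by factors in $[1/M,M]$.

If the first test has outcome $+$, then $D\ge1/2$, and by (12) the next value of $D$ is no larger. If it has outcome $-$, then $D\le2$, and by (12) the next value is no smaller. Therefore

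$$\frac1{2M}\le D\le2M\tag{13}$$

at the start of every round.

At each register test, $z[0]/Y\ge1/(2M^2)$. Since $\delta<\varepsilon/(4M^2)$, the outcomes are valid register bits. So the chart follows the machine, whose registers are bounded by $8/\varepsilon^3$. As $\|z\|$ never increases, (13) gives $\|z\|\le BY$ throughout the round. The condition on the loads follows from (10).

*The rate.* Lemma 1 now applies for all $k$. In the idle loop it gives $\rho(\lambda)\ge1-\delta\ge f(\lambda)$. That loop is never entered when $|u|\ge\varepsilon$.

Otherwise, by Lemma 1 and (13), $\|e_k\|/|z_k[0]|$ is bounded above and away from zero. By Lemma 2, $z[0]$ is damped $\big(h+H\Phi(\lambda,f(\lambda))+o(1)\big)k/P$ times in the first $k$ steps. Equation (11) gives $\|e_k\|^{1/k}\to f(\lambda)$. □

We now apply Theorem 1 to the choice of the parameter over the whole interval $(0,2)$.

**Corollary 1.** *Let $\lambda^*\in(0,2)\setminus\{1\}$ be the limit of a computable sequence of rationals. Then $\lambda^*$ is the unique minimizer of $\rho$ on $(0,2)$ for some rational system* (1). *In particular, some rational system has an uncomputable number as its unique optimal parameter.*

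**Proof.** Choose $\varepsilon$ with $\varepsilon\le|1-\lambda^*|\le1-3\varepsilon$, and apply Theorem 1 to

$$f(\lambda)=\min\{1-\varepsilon,\ |1-\lambda^*|+\varepsilon+|\lambda-\lambda^*|\}.$$

This function satisfies (5). Replacing $\lambda^*$ by its rational approximations shows that it is limit-computable. We have $\rho(\lambda^*)=f(\lambda^*)<f(\lambda)\le\rho(\lambda)$ for every other $\lambda\in\Lambda$. Outside $\Lambda$, (4) gives $\rho(\lambda)>1-2\varepsilon\ge f(\lambda^*)$.

For the last statement, take $\lambda^*=1+\sum2^{-N-1}$, summed over the programs $N$ that halt. □

**Corollary 2.** *Let $\varepsilon\le1/30$ and let $A$ be the matrix of Theorem 1. Consider the rational $b$ in the range of $A$ for which $\rho=1/3$ on one of the intervals $[0.7,0.9]$ and $[1.1,1.3]$, while $\rho\ge1-2\varepsilon$ on the rest of $(0,2)$. No algorithm determines the good interval for all such $b$. Hence no algorithm finds, for all such $b$, a rational $\lambda$ with $\rho(\lambda)<1-2\varepsilon$.*

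**Proof.** Given a Turing machine, let $K_i=[1.1,1.3]$ if it halts within $i$ steps, and $K_i=[0.7,0.9]$ otherwise. The functions

$$f_i(\lambda)=\min\{1-\varepsilon,\ 1/3+i\operatorname{dist}(\lambda,K_i)\}$$

converge pointwise to a function satisfying (5). Theorem 1 computes a rational $b=Ax^*$ for it. By that theorem and (4), $b$ has the stated form. Its good interval is $[1.1,1.3]$ exactly when the machine halts. □

The experiments in [1] stop at a fixed tolerance. Let $\mathrm{IT}(\lambda)$ be the least $k$ with $\|e_k\|^2<10^{-6}\|x^*\|^2$. For rational data this number can be found by running the method, but it is hard to predict.

**Theorem 2.** *Fix a rational $\eta\in(0,1)$ and an integer $R\ge2$. Deciding whether $\mathrm{IT}(1.2)<\mathrm{IT}(0.8)$ for a given rational consistent system is PSPACE-hard, even if one of the two counts is promised to be at least $R$ times the other.*

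**Proof.** Take $\varepsilon=1/4$ and $\lambda\in\{0.8,1.2\}$. Consider an always halting, polynomial-space Turing machine with binary tape, together with an input. We build a chart with polynomially many nodes, which record the state and head position. There is one data coordinate $z[j]$ per tape cell, initially zero, and a further coordinate $Z$, initially $1/\gamma$.

To write $0$ in cell $j$, damp $z[j]$ three times. To write $1$, damp $z[j]-\gamma Z$ three times. To read a cell, use the test $z[j]/Y-1/2$, which damps $z[j]$, and then write the new symbol. The chart writes the input, simulates the machine, and tests $\lambda-1$. All these nodes have load $0$.

If the machine accepts and $\lambda>1$, or rejects and $\lambda<1$, the chart enters a fast loop with load $1/10$ that damps all data. Otherwise it enters a slow loop with load $0$ that damps nothing.

Let $T=2^p$ bound the number of steps before a loop is entered, where $p$ is a sufficiently large polynomial in the input length. Put $\gamma=1/(20T)$, $B=2/\gamma$ and $\delta=1/(400RT)$. Apply Lemma 1 with $Y_0=1$ and $t_0=t^\circ$.

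We check by induction that, during the simulation, $Y$ and $\gamma Z$ stay in $[0.99,1.01]$ and each stored symbol has error at most $0.1$. The bound on $Y$ follows from the choice of $\delta$. A write starts with its damped form at most $1.4$ in absolute value and multiplies it by $u^3=\pm0.008$. Each step changes $\gamma Z$ by at most $2\gamma^2$, so the total change is below $0.01$. Thus all tests are read correctly. The states are safe because $\|z\|\le1/\gamma$.

The fast loop remains safe, and each of its steps multiplies $Y$ by at most $0.93$. Since $\|e_k\|\le CY_k$, the tolerance is reached after polynomially many further steps. For large $p$ this gives $\mathrm{IT}\le2T$.

In the slow loop, $Y\ge1/2$ up to time $2RT$, so the states remain safe until then. During this time $\|e_k\|\ge Z\ge0.99/\gamma\ge\|x^*\|/2$. Hence $\mathrm{IT}>2RT$. The parameter $1.2$ is therefore faster exactly when the machine accepts. □

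**Remark 1.** In Theorem 1 and Corollary 2 the matrix is fixed. No function of its size, singular values or row correlations can therefore predict a good parameter for all right-hand sides. Corollary 2 also covers every terminating tuning procedure based on trial runs.

**Remark 2.** The proofs use exact block projections and $\eta<1$. They do not cover rounding errors or the pseudoinverse-free method AGBK of [1]. The matrices are specially constructed and have many nearly parallel rows, and the open sets in Theorem 1 may be small. Useful parameter rules for restricted classes, such as Gaussian systems, are not excluded.

## 3. Examples

The following examples are consequences of Section 2 and involve no numerical experiments.

**Example 3.1.** Approximate prescription is possible on all of $\Lambda$, including $\lambda=1$. Let $f$ be any continuous function satisfying (5), computable or not, and let $\delta\in(0,\varepsilon/2]$ be rational. On every sufficiently short interval there is a load $a$ with $|1-\lambda a-f(\lambda)|\le\delta$.

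Use a chart without data that locates $\lambda$ in such an interval and then stays in a loop with that load. All its states are safe. Lemma 1, applied with a sufficiently small tolerance, gives a rational system with $|\rho(\lambda)-f(\lambda)|\le2\delta$ on $\Lambda$.

**Example 3.2.** Let $\varepsilon\le1/30$ and let $K$ be the middle-thirds Cantor set in $[1.1,1.3]$. The function $f(\lambda)=\min\{1-\varepsilon,\ 1/3+\operatorname{dist}(\lambda,K)\}$ is computable and satisfies (5). For the resulting rational system, the set of optimal parameters in $(0,2)$ is exactly $K$.

**Example 3.3.** Let $\varepsilon=10^{-6}$. Put $f(6/5)=1/4$ and $f=1-\varepsilon$ elsewhere. For the resulting system, $\lambda=1.2$ asymptotically gains a decimal digit in fewer than two iterations. Every other $\lambda\in(0,2)$, however close to $1.2$, has $\rho(\lambda)\ge1-2\cdot10^{-6}$, which corresponds to more than a million iterations per digit.

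## 4. Conclusion

For RGBK with rational $\eta\in(0,1)$ in exact arithmetic, one matrix realizes every limit-computable relaxation curve satisfying (5), outside small neighbourhoods of $0$, $1$ and $2$. The optimal parameter of a rational system can be uncomputable. The asymptotic choice between over-relaxation and under-relaxation is undecidable, and its fixed-tolerance version is PSPACE-hard. A theory of the optimal constant parameter comparable to Young's must therefore restrict the systems or the right-hand sides. We leave open whether similar curves can be prescribed for almost every right-hand side, or for AGBK.
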